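# Incomplete oblique projections with adaptive weights for regularized least-squares problems: worst-case cost and stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Scolnik, Echebest and Guardarucci proved that their regularized incomplete oblique projections method (RIOP) converges in finite dimension for acceptance parameters $0<\gamma<1/2$. Their theorem gives no rate and no cost. This paper allows the weight of the residuals to increase when progress stalls, with RIOP as a special case. For $0<\gamma<1$, the iterates converge in norm for every solvable least-squares problem with a bounded operator between Hilbert spaces.

Scale the operator to norm at most 1, and let a nondecreasing function $\psi(\lambda)$, with $\psi(0+)=0$, bound the part of the initial error belonging to squared singular values up to $\lambda$. If the weight is raised at every stall and the inner iterates are averaged, an error $O(\varepsilon)$ is reached in $O(\mathcal N)$ inner steps in total, where $\mathcal N=\int_0^\infty\ln^+(\psi(\lambda)/\varepsilon)\lambda^{-3/2}d\lambda$. The method does not know $\psi$, and the constants depend only on $\gamma$ and the initial weight. If $\psi$ is constant on $[1/2,\infty)$, no deterministic algorithm guarantees error $\varepsilon$ on all such problems with fewer than $\mathcal N/27$ operator products. For a known noise level and source conditions of any finite order, the discrepancy principle gives an error of optimal order, also for the unmodified method.

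*Keywords:* least-squares problems; incomplete projections; regularization; source conditions; complexity

## 1. Introduction

Tomographic reconstruction leads to large sparse systems $Ax=b$ that are typically inconsistent, rank-deficient and ill-conditioned. A usual model is

$$\min_x\ \tfrac12\|Ax-b\|_{D_m}^2+\tfrac12\|Mx\|_{D_n}^2, \tag{1}$$

where $D_m$ and $D_n$ are positive diagonal matrices and $M$ penalizes roughness.

The incomplete oblique projections method (IOP) is due to Scolnik et al. (2008a). Scolnik et al. (2008b) adapted it to (1) under the name RIOP. Their Theorem 1 states that, for $0<\gamma<1/2$, a weighted distance decreases and the iterates converge to the solution closest to the starting point. Scolnik et al. (2009, 2014) treat rank-deficient and box constrained problems. As far as I know, this literature bounds neither the total number of inner steps nor the effect of noise.

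More is known about related methods. With exact projections one obtains iterated Tikhonov regularization, analyzed for variable parameters by Hanke and Groetsch (1998). Grimm (2019) and Kindermann (2026) proved order optimality of rational Krylov variants, also with exact solves. Thao (2025) proved strong convergence of accelerated exact alternating projections. For conjugate gradients, optimal worst-case costs are classical under a spectral gap or a Hölder source condition (Nemirovsky, 1992; Hanke, 1995). I know of no published result, for any method, that determines the cost under an arbitrary source condition with constants independent of that condition.

To describe the scheme, choose $L\ge1$ so large that

$$B=L^{-1/2}[D_m^{1/2}A;\,D_n^{1/2}M]$$

has norm at most 1. Here $[u;v]$ denotes vertical concatenation. With $c=L^{-1/2}[D_m^{1/2}b;0]$, problem (1) becomes

$$\min_x\|Bx-c\|^2,\qquad \|B\|\le1. \tag{2}$$

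Define

$$\mathcal P=\{[x;r]:Bx-r=c\},\qquad \mathcal Q=\{[x;0]\},\qquad \|[x;r]\|_t^2=\|x\|^2+t\|r\|^2 .$$

**Algorithm 1 (Alternating scheme with variable weight).** Given $p^k=[x^k;r^k]\in\mathcal P$ and $q^k=[x^k;0]$, choose a weight $t_k$. Compute a point $p^{k+1}\in\mathcal P$ that approximates the projection of $q^k$ onto $\mathcal P$ in the norm $\|\cdot\|_{t_k}$. Put $q^{k+1}=[x^{k+1};0]$.

RIOP uses $t_k\equiv L$. The weight multiplies both terms of (1), so changing it does not change the solutions.

The following sections give a rule for the weights and prove three results. Theorem 1 contains the theorem of Scolnik et al. (2008b), extends it to Hilbert spaces, and bounds the total work when the weight is raised at every opportunity. Theorem 2 gives a matching lower bound for deterministic algorithms, for source functions that are constant on $[1/2,\infty)$. Theorem 3 treats noisy data under source conditions of finite order.

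Several tools are borrowed. Adaptive proximal weights occur in bundle methods (Kiwiel, 1990), and the proof of Theorem 1(i) is of a type familiar there (Correa and Lemaréchal, 1993). The averaging is minimal residual smoothing (Zhou and Walker, 1994). Spectral splitting and general source conditions are standard (Engl et al., 1996; Mathé and Pereverzev, 2003). The lower bound combines Szegő's geometric-mean argument with an adversary of the kind used by Nemirovsky (1992).

## 2. Projection algorithms

From now on $B:X\to Y$ is a linear operator between real Hilbert spaces with $\|B\|\le1$, and arithmetic is exact. Put $H=BB^*$. The spectral projectors of $B^*B$ and $H$ for $[0,\lambda]$ are denoted by $E_\lambda$ and $F_\lambda$.

Fix $t\ge1$ and $x\in X$, and put $r=Bx-c$ and $S=I+tH$. The projection of $[x;0]$ onto $\mathcal P$ is $\hat p(S^{-1}r)$, where

$$\hat p(\mu)=[x-tB^*\mu;\ \mu].$$

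The residual of $\hat p(\mu)$ in the equation of $\mathcal P$ is $s(\mu)=r-S\mu$.

RIOP approximates this projection by the inner algorithm ACCIM, started at $\hat p(0)$. In the present variables, ACCIM takes the direction $[-tB^*s;s]$, orthogonalizes it against the preceding direction, and minimizes the distance to the projection along the result (Scolnik et al., 2008b, equations (21) and (25)). Since $\|[-tB^*\mu;\mu]\|_t^2=t\langle S\mu,\mu\rangle$, its iterates are $\hat p(\mu^j)$, where the $\mu^j$ are the conjugate gradient iterates for $S\mu=r$ with $\mu^0=0$. This description also defines ACCIM in Hilbert space. A step costs one product with $B$ and one with $B^*$.

Write $s^j=s(\mu^j)$ and

$$\mathcal R_j=\{P(H)r:\ \deg P\le j,\ P(-1/t)=1\}.$$

The following standard facts hold when $s^0,\dots,s^{j-1}$ are nonzero (Hestenes and Stiefel, 1952). The residuals $s^0,\dots,s^j$ are mutually orthogonal, and $s^j$ minimizes $\langle S^{-1}s,s\rangle$ over $\mathcal R_j$. Moreover,

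$$s^j=\pi^{(j)}(H)r,\qquad \pi^{(j)}(\lambda)=\prod_{l=1}^j\frac{t\vartheta_l-t\lambda}{1+t\vartheta_l}, \tag{3}$$

where the $\vartheta_l\ge0$ are the Ritz values of $H$ at step $j$.

If also $s^j\ne0$, define the *averaged iterate*

$$\bar\mu^j=\frac{\sum_{l=0}^j\|s^l\|^{-2}\mu^l}{\sum_{l=0}^j\|s^l\|^{-2}}.$$

The point $\hat p(\bar\mu^j)$ and its residual can be updated without further operator products. By (3), $\mathcal R_j$ is the affine hull of $s^0,\dots,s^j$. Orthogonality therefore shows that $s(\bar\mu^j)$ is the element of least norm in $\mathcal R_j$.

## 3. IOP algorithm with adaptive weights

For a candidate $\mu$, put

$$\Delta(\mu)=t^{-1}\|\hat p(\mu)-[x;r]\|_t^2=t\|B^*\mu\|^2+\|r-\mu\|^2 .$$

**Definition 1. Acceptance condition.** The candidate $\mu$ is *acceptable* if

$$\|s(\mu)\|^2\le\gamma\,\Delta(\mu). \tag{4}$$

This is condition (12) of Scolnik et al. (2008b). Let $\Delta_k$ be the value of $\Delta$ at the candidate accepted in outer iteration $k$, and put

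$$\theta=\frac{1+\gamma}{2},\qquad \beta=\frac{2}{1-\gamma}.$$

**Definition 2. Stalling condition.** Let $l$ be the first iteration performed with the current weight $t_k$. Iteration $k$ *stalls* if

$$\Delta_k>2\beta\,\theta^{k-l}\Delta_l. \tag{5}$$

**Algorithm 2 (RIOP with adaptive weights).**

*Initialization:* Choose $0<\gamma<1$, $t_0\ge1$ and $x^0\in X$. Put $r^0=Bx^0-c$.

*Iterative step:* If $B^*r^k=0$, stop. Otherwise:

- Run ACCIM with $x=x^k$ and $t=t_k$. At steps $j=1,2,\dots$ test $\mu^j$ and, optionally, $\bar\mu^j$. Let $\mu$ be the first acceptable candidate, and let $j_k$ be the number of steps used.
- Put $x^{k+1}=x^k-t_kB^*\mu$ and $r^{k+1}=\mu+s(\mu)=Bx^{k+1}-c$.
- If iteration $k$ stalls, choose $t_{k+1}\in\{t_k,4t_k\}$. Otherwise put $t_{k+1}=t_k$.

A run is *eager* if the weight is raised at every stall. It is *averaged* if $\bar\mu^j$ is tested whenever $\mu^j$ is rejected.

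**Remark 1.** The run with $t_k\equiv L$ and no averaging is the original RIOP. For $M=0$ it is IOP.

## 4. Convergence of the adaptive RIOP algorithm

When (2) has solutions, let $x^*$ be the one closest to $x^0$. Put $r^*=Bx^*-c$, $p^*=[x^*;r^*]$ and $q^*=[x^*;0]$. Since $x^k-x^0$ lies in the range of $B^*$, the algorithm can stop only at $x^*$.

A *profile* is a nondecreasing function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(0+)=0$. A vector $e$ *has profile* $\psi$ if $\|E_\lambda e\|\le\psi(\lambda)$ for all $\lambda>0$. The vector $x^0-x^*$ is orthogonal to $\ker B$, so it always has the profile $\lambda\mapsto\|E_\lambda(x^0-x^*)\|$. With $\ln^+=\max\{\ln,0\}$, define

$$\mathcal N_\psi(\varepsilon)=\int_0^\infty\ln^+\!\Big(\frac{\psi(\lambda)}{\varepsilon}\Big)\frac{d\lambda}{\lambda^{3/2}}. \tag{6}$$

**Theorem 1.** *Let $0<\gamma<1$ and $t_0\ge1$. There is a constant $C$, depending only on $\gamma$ and $t_0$, with the following property. If (2) has a solution and $x^0-x^*$ has profile $\psi$, then every run of Algorithm 2 satisfies:*

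*(i) With $\alpha=\max\{1,\gamma/(1-\gamma)\}$, each iteration gives*

$$\|x^{k+1}-x^*\|^2+\alpha t_k\|r^{k+1}\|^2<\|x^k-x^*\|^2+\alpha t_k\|r^k\|^2 .$$

*For $\gamma\le1/2$ this says $\|p^{k+1}-q^*\|_{t_k}<\|p^k-q^*\|_{t_k}$.*

*(ii) The sequence $\{p^k\}$ reaches $p^*$ or converges to it in norm, and $\|x^k-x^*\|\le C\psi(4t_0/t_k)$.*

*(iii) If the run is eager and averaged, then for all $\varepsilon>0$ and all $k$,*

$$\|x^k-x^*\|>C\varepsilon\quad\Longrightarrow\quad j_0+\dots+j_k\le C\,\mathcal N_\psi(\varepsilon).$$

*For an eager run without averaging, the bound is $C\,\mathcal N_\psi(\varepsilon)\ln(2+\mathcal N_\psi(\varepsilon))$.*

Thus the error of an eager averaged run stays at most $C\varepsilon$ once $C\mathcal N_\psi(\varepsilon)$ inner steps have been spent. For $t_0=1$ the constant depends on $\gamma$ alone. In particular, it does not depend on $\psi$, the dimension, the rank or $\|r^*\|$.

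**Theorem 2.** *Let $\psi$ be a profile that is constant on $[1/2,\infty)$, and let $\varepsilon>0$ and $X=Y=\ell^2$. Consider a deterministic algorithm that is given $c$ and accesses $B$ through at most $N$ products with $B$ or $B^*$, at vectors of its choice. Suppose it returns a point within $\varepsilon$ of the minimum norm solution of (2) whenever that solution exists and has profile $\psi$. Then $N\ge\mathcal N_\psi(\varepsilon)/27$.*

Every solvable problem admits a profile of this kind after $L$ is doubled.

The third result concerns a true image $x^\dagger$ that fits the model only approximately. Problem (2) need not have a solution.

**Theorem 3.** *Let $0<\gamma<1$, $t_0\ge1$, $\tau>1$ and $\nu,\delta>0$. Suppose that $\|Bx^\dagger-c\|\le\delta$, and that $x^0-x^\dagger$ has a positive profile $\psi$ with $\psi(\lambda)/\lambda^\nu$ nonincreasing. Define $\sigma_\delta$ by $\sqrt{\sigma_\delta}\,\psi(\sigma_\delta)=\delta$. Then every run of Algorithm 2 has a first index $k_*$ with $\|r^{k_*}\|\le\tau\delta$, and*

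$$\|x^{k_*}-x^\dagger\|\le C\,\psi(\sigma_\delta).$$

*An eager averaged run computes $x^{k_*}$ in at most $C\sigma_\delta^{-1/2}$ ACCIM steps. The constant $C$ depends only on $\gamma,t_0,\tau,\nu$.*

**Remark 2.** This error has optimal order. If $\sigma_\delta\le1$, take the scalar problem $B=\sqrt{\sigma_\delta}$, $c=x^0=0$. Both $x^\dagger=\pm\psi(\sigma_\delta)$ satisfy the hypotheses, so no method guarantees an error below $\psi(\sigma_\delta)$. For $\psi(\lambda)=R\lambda^\nu$ the bound is $CR^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$, for every $\nu>0$. In model (1), $L\delta^2$ must bound $\|Ax^\dagger-b\|_{D_m}^2+\|Mx^\dagger\|_{D_n}^2$.

### 4.1. Properties of the accepted ACCIM iterates

This subsection does not assume that (2) has a solution. Let $\rho_k$ be the spectral measure of $r^k$, so that $\rho_k([0,\lambda])=\|F_\lambda r^k\|^2$. Put

$$W_k(\lambda)=\frac{t_k\lambda}{1+t_k\lambda},\qquad w_k=\int W_k\,d\rho_k,\qquad h(\lambda)^2=\rho_0((0,\lambda]).$$

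Note that $w_k>0$ unless the algorithm stops at $k$. Completing the square in $\Delta(\mu)=\langle S\mu,\mu\rangle-2\langle r^k,\mu\rangle+\|r^k\|^2$ gives, for every $\mu$,

$$\Delta(\mu)=w_k+\langle S^{-1}s(\mu),s(\mu)\rangle. \tag{7}$$

**Lemma 1.** *There is a constant $C_\gamma$, depending only on $\gamma$, such that $j_k\le C_\gamma\sqrt{t_k}\,\ln(2t_k)$ in every run and $j_k\le C_\gamma\sqrt{t_k}$ in averaged runs.*

*Proof.* By (7), any candidate with $\|s\|^2\le\gamma w_k$ is acceptable. In particular, ACCIM cannot terminate without acceptance.

Write $t=t_k$, let $y=j/\sqrt t\ge1$, and let $T_j$ be the Chebyshev polynomial of degree $j$. The polynomial

$$P(\lambda)=\frac{1-T_j(1-2\lambda)}{1-T_j(1+2/t)}$$

satisfies $P(-1/t)=1$. On $[0,1]$ its numerator lies between $0$ and $2\min\{1,j^2\lambda\}$. The square of the numerator is therefore at most $4\min\{1,y^2t\lambda\}\le8y^2W_k(\lambda)$. Also,

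$$T_j(1+2/t)-1=2\sinh^2\!\big(j\operatorname{arsinh}t^{-1/2}\big)\ge2\sinh^2(y/2).$$

Hence $\|P(H)r^k\|^2\le\chi(y)w_k$, where $\chi(y)=2y^2\sinh^{-4}(y/2)$. The minimizing properties of Section 2, together with $I\le S\le(1+t)I$, give

$$\|s(\bar\mu^j)\|^2\le\chi(y)w_k,\qquad \|s^j\|^2\le(1+t)\chi(y)w_k.$$

Since $\chi$ decays exponentially, both claims follow. ∎

The accepted residual has the form $s=\pi_k(H)r^k$, where $\pi_k$ is a convex combination of polynomials (3).

**Lemma 2.** *Each iteration satisfies:*

*(a) $w_k\le\Delta_k\le w_k/(1-\gamma)$ and $\int W_k\pi_k^2\,d\rho_k\le\gamma w_k$.*

*(b) $\|r^k\|^2-\|r^{k+1}\|^2\ge(1-\gamma)\Delta_k$.*

*(c) $r^{k+1}=\phi_k(H)r^k$, where $\phi_k=1-W_k+W_k\pi_k$. On $[0,1/t_k]$ one has $0\le\phi_k\le1$ and $1-\phi_k\le2t_k\lambda$.*

*(d) $\rho_k((\sigma,\infty))\le2\Delta_k/(t_k\sigma)$ for $0<\sigma\le1/t_k$.*

*Proof.* (a) The first claim follows from (7) and $0\le\langle S^{-1}s,s\rangle\le\|s\|^2\le\gamma\Delta_k$. The integral equals $\|s\|^2-\langle S^{-1}s,s\rangle$, which is at most $\gamma w_k$ by (4) and (7).

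(b) Use $s=r^{k+1}-\mu$ and $r^k-r^{k+1}=t_kH\mu$ to expand $\|r^k-\mu\|^2-\|s\|^2$. This gives

$$\|r^k\|^2-\|r^{k+1}\|^2=\Delta_k-\|s\|^2+t_k\|B^*\mu\|^2 .$$

Now apply (4).

(c) The formula follows from $r^{k+1}=S^{-1}(r^k-s)+s$. If $0\le t_k\lambda\le1$, every factor in (3) has modulus at most 1. Thus $|\pi_k|\le1$ and $1-2W_k\le\phi_k\le1$ there. Moreover, $W_k\le\min\{1/2,t_k\lambda\}$ on that interval.

(d) On $(\sigma,\infty)$ one has $W_k\ge t_k\sigma/2$. Apply (a). ∎

Put $\Phi_k=\phi_0\cdots\phi_{k-1}$ and $G_k(\lambda)=(1-\Phi_k(\lambda))/\lambda$. Both are polynomials. The weights never decrease, so (c) gives

$$0\le\Phi_k\le1\quad\text{and}\quad\rho_k\le\rho_0\qquad\text{on }[0,1/t_k]. \tag{8}$$

The vector $t_k\mu$ is obtained by applying the polynomial $(1-\phi_k)/\lambda$, evaluated at $H$, to $r^k$. Summing the steps gives $x^k=x^0-B^*G_k(H)r^0$. Hence, for every $x\in X$,

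$$x^k-x=\Phi_k(B^*B)(x^0-x)-B^*G_k(H)(Bx-c). \tag{9}$$

Call the set of iterations with weight $4^it_0$ *stage $i$*. Let $k_i$ be its first iteration, and put $\lambda_i=4^{1-i}$. The next lemma shows that a stall occurs only when $\Delta_k$ is controlled by the low part of the initial spectrum.

**Lemma 3.** *Let $\Gamma=32\beta^3/\theta^2$.*

*(a) If iteration $k$ stalls, then $\Delta_k\le\beta^2h(1/t_k)^2$.*

*(b) If $k$ is in stage $i$, then $\Delta_k\le5\beta^4h(\lambda_i)^2$.*

*(c) In an eager run, if $k$ is in stage $n$ and $i\le n$, then $\Delta_k\le\Gamma^{n-i+1}\theta^{k-k_i}\Delta_{k_i}$.*

*Proof.* Fix stage $i$, with weight $t$ and function $W=W_k$. Put $J=(1/t,\infty)$ and $\bar h=h(1/t)$. By (8) and $W(0)=0$, every $k$ in the stage satisfies

$$w_k\le\int_JW\,d\rho_k+\bar h^2. \tag{10}$$

Convexity gives $\phi_k^2\le1-W+W\pi_k^2$. By Lemma 2(a), (10) and $W\ge1/2$ on $J$,

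$$\rho_{k+1}(J)\le\int_J(1-W)\,d\rho_k+\gamma w_k\le\int_J\big(1-(1-\gamma)W\big)\,d\rho_k+\gamma\bar h^2\le\theta\rho_k(J)+\gamma\bar h^2 .$$

Lemma 2(d) gives $\rho_{k_i}(J)\le2\Delta_{k_i}$. Since $1/(1-\theta)=\beta$, it follows that

$$\rho_k(J)\le2\theta^{k-k_i}\Delta_{k_i}+\gamma\beta\bar h^2 .$$

Using (10) and Lemma 2(a) once more,

$$\Delta_k\le\beta\theta^{k-k_i}\Delta_{k_i}+\tfrac12\beta^2\bar h^2. \tag{11}$$

If (5) holds, the first term on the right is less than $\Delta_k/2$. This proves (a).

For any two consecutive iterations, $W_{k+1}\le4W_k$ and $W_k\phi_k^2\le W_k+W_k\pi_k^2$. Hence $w_{k+1}\le8w_k$, and

$$\Delta_{k+1}\le4\beta\Delta_k. \tag{12}$$

If $i\ge1$, iteration $k_i-1$ stalled and $1/t_{k_i-1}\le\lambda_i$. Then (a) and (12) give $\Delta_{k_i}\le4\beta^3h(\lambda_i)^2$. This also holds for $i=0$, because $w_0\le h(\lambda_0)^2$. Substitution in (11) proves (b).

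In an eager run only the last iteration of a stage can stall, and the first never does. So for $k_i\le k\le k_{i+1}$, one of $k,k-1,k-2$ is a non-stalling iteration of stage $i$. (If stage $i$ is the final one, take any of its iterations as $k$.) The negation of (5) and at most two applications of (12) give $\Delta_k\le\Gamma\theta^{k-k_i}\Delta_{k_i}$. Chaining these inequalities over stages $i,\dots,n$ proves (c). ∎

### 4.2. Proof of Theorem 1

Put $e^k=x^k-x^*$. Then $B^*r^*=0$ and $r^k=Be^k+r^*$.

To prove (i), write the accepted candidate as $\mu=Be^{k+1}+r^*-s$. Then

$$\|e^k\|^2-\|e^{k+1}\|^2=\|x^{k+1}-x^k\|^2+2t_k\langle\mu,Be^{k+1}\rangle\ge\|x^{k+1}-x^k\|^2+t_k\|Be^{k+1}\|^2-t_k\|s\|^2 .$$

By (4) and Lemma 2(b), $\|s\|^2\le\alpha(\|r^k\|^2-\|r^{k+1}\|^2)$. The quantity in (i) therefore decreases by at least

$$\|x^{k+1}-x^k\|^2+t_k\|Be^{k+1}\|^2. \tag{13}$$

This is positive, because $\|r^{k+1}\|<\|r^k\|$ forces $x^{k+1}\ne x^k$.

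To prove (ii), note that (9) gives $e^k=\Phi_k(B^*B)e^0$. Split the spectrum at $\sigma\in(0,1/t_k]$. By (8) and Lemma 2(d),

$$\|e^k\|^2\le\psi(\sigma)^2+\frac{\rho_k((\sigma,\infty))}{\sigma}\le\psi(\sigma)^2+\frac{2t_k\Delta_k}{(t_k\sigma)^2}. \tag{14}$$

Also $h(\lambda)^2\le\lambda\psi(\lambda)^2$. For $k$ in stage $i$ one has $t_k\lambda_i=4t_0$, so Lemma 3(b) gives

$$t_k\Delta_k\le20\beta^4t_0\,\psi(\lambda_i)^2. \tag{15}$$

Taking $\sigma=1/t_k$ in (14) yields

$$\|e^k\|\le C_0\psi(\lambda_i),\qquad C_0=(1+40\beta^4t_0)^{1/2}. \tag{16}$$

This is the bound in (ii). It also proves convergence when the weights are unbounded.

Suppose instead that the run is infinite and its weights are eventually equal to $t$. Summing (13) shows that $Be^k\to0$. The first inequality in (14) then gives $\limsup\|e^k\|\le\psi(\sigma)$ for all $\sigma\le1/t$. Hence $e^k\to0$, and $p^k\to p^*$ in both cases.

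To prove (iii), let $k$ be in stage $n$ and suppose $\|e^k\|>2C_0\varepsilon$. By (16), $\psi(\lambda_n)>2\varepsilon$. Let $\bar n\ge n$ be the largest integer with $\psi(\lambda_{\bar n})>2\varepsilon$. The number $\sigma=4^{-\bar n}/t_0$ satisfies $\sigma\le1/t_k$ and $\psi(\sigma)\le2\varepsilon$. Since $C_0\ge2$, (14) gives

$$t_k\Delta_k\ge16^{\,n-\bar n}\varepsilon^2 .$$

On the other hand, Lemma 3(c) and (15) give, for every $i\le n$,

$$t_k\Delta_k\le20\beta^4t_0\,(4\Gamma)^{n-i+1}\theta^{k-k_i}\psi(\lambda_i)^2 .$$

Put $a_i=\ln(\psi(\lambda_i)/\varepsilon)$, so that $a_i>\ln2$ for $i\le\bar n$. Comparing the two bounds and taking logarithms,

$$k-k_i+1\le C(\bar n-i+1+a_i).$$

Among iterations $0,\dots,k$, at most $k-k_i+1$ belong to stage $i$. In an averaged run each of these costs at most $C2^i$ steps, by Lemma 1. Therefore

$$\sum_{l=0}^kj_l\le C\sum_{i=0}^{\bar n}2^i(\bar n-i+1+a_i)\le C'\sum_{i=0}^{\bar n}2^ia_i .$$

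The last step uses $\sum_{i\le\bar n}2^i(\bar n-i+1)\le4\cdot2^{\bar n}$ and $a_{\bar n}>\ln2$.

The intervals $(\lambda_i,4\lambda_i)$ are disjoint, and $\int_{\lambda_i}^{4\lambda_i}\lambda^{-3/2}d\lambda=2^{i-1}$. Since $\psi$ is nondecreasing,

$$\sum_{i=0}^{\bar n}2^ia_i\le2\mathcal N_\psi(\varepsilon). \tag{17}$$

This proves the first bound. Without averaging, Lemma 1 adds a factor of at most $C(\bar n+1)$. By (17), $2^{\bar n}\ln2\le2\mathcal N_\psi(\varepsilon)$, which gives the second bound. ∎

### 4.3. Proof of Theorem 2

If $\varepsilon\ge\psi(1/2)$, then $\mathcal N_\psi(\varepsilon)=0$. Otherwise put $a=\inf\{\lambda:\psi(\lambda)>\varepsilon\}\in(0,1/2]$, and consider the probability measure

$$d\omega=\frac{\sqrt a\;d\lambda}{\pi\lambda\sqrt{(\lambda-a)(1-\lambda)}}\qquad\text{on }(a,1).$$

*Reduction to polynomials.* Let $B_0$ be multiplication by $\sqrt\lambda$ on $L^2(\omega)$. The vector $\psi\in L^2(\omega)$ has profile $\psi$, because $\omega$ has mass 1.

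Orthonormalize $(\lambda^i\psi)_{i\ge1}$ to obtain $(v_i)$, and $(\lambda^{i-1/2}\psi)_{i\ge1}$ to obtain $(u_i)$. Both are bases, since polynomials are dense and $\lambda$ and $\psi$ are bounded above and away from zero on $(a,1)$. Moreover,

$$B_0v_i\in\operatorname{span}(u_1,\dots,u_{i+1}),\qquad B_0^*u_i\in\operatorname{span}(v_1,\dots,v_i). \tag{18}$$

The hard problem is $B=UB_0V^*$, $c=UB_0\psi$, where the isometries $U,V:L^2(\omega)\to\ell^2$ are built while the algorithm runs.

First fix $Uu_1$, which determines $c$. On receiving the $l$-th query, fix $Vv_l$ and $Uu_{l+1}$. Choose each new unit vector orthogonal to its predecessors and to all query vectors received so far. By (18), the answer to the $l$-th query is determined by the vectors already fixed, and later choices do not alter it. When the algorithm returns $\hat x$, complete $U$ and $V$ by the same rule, taking the remaining $Vv_i$ orthogonal to $\hat x$ as well.

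The minimum norm solution is $V\psi$, which has profile $\psi$. Since $V^*\hat x\in\operatorname{span}(v_1,\dots,v_N)$, there is a polynomial $P$ with $\deg P\le N$ and $P(0)=1$ such that

$$\|P\psi\|_{L^2(\omega)}=\|\psi-V^*\hat x\|\le\|V\psi-\hat x\|\le\varepsilon. \tag{19}$$

*The degree of $P$.* Put

$$\lambda(\zeta)=\frac{1+a}2-\frac{1-a}4\big(\zeta+\zeta^{-1}\big),\qquad \zeta_0=\frac{1-\sqrt a}{1+\sqrt a}.$$

Then $\lambda(\zeta_0)=0$. On the unit circle, the Poisson kernel at $\zeta_0$ equals $\sqrt a/\lambda(\zeta)$, so the Poisson measure is mapped to $\omega$. The function $\zeta^NP(\lambda(\zeta))$ is a polynomial, and the logarithm of its modulus is subharmonic. Consequently, using $a\le1/2$,

$$\int\ln|P|\,d\omega\ge N\ln\zeta_0\ge-\tfrac52N\sqrt a .$$

By Jensen's inequality and (19), $\int\ln(|P|\psi/\varepsilon)\,d\omega\le0$. The density of $\omega$ is at least $\sqrt a/(\pi\lambda^{3/2})$. Hence

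$$N\ge\frac{2}{5\pi}\int_0^1\ln^+\!\Big(\frac{\psi(\lambda)}\varepsilon\Big)\frac{d\lambda}{\lambda^{3/2}} .$$

Since $\psi$ is constant on $[1/2,\infty)$, the part of (6) over $(1,\infty)$ is at most $2^{-1/2}\mathcal N_\psi(\varepsilon)$. Finally, $2(1-2^{-1/2})/(5\pi)>1/27$. ∎

### 4.4. Proof of Theorem 3

The function $\Theta(\lambda)=\sqrt\lambda\,\psi(\lambda)$ satisfies

$$y^{1/2}\Theta(\lambda)\le\Theta(y\lambda)\le y^{\nu+1/2}\Theta(\lambda)\qquad(y\ge1). \tag{20}$$

It is therefore an increasing bijection of $(0,\infty)$. Also,

$$h(\lambda)\le\|F_\lambda r^0\|\le\delta+\Theta(\lambda). \tag{21}$$

If $k_*=0$, splitting the spectrum at $\sigma_\delta$ gives $\|x^0-x^\dagger\|\le(\tau+2)\psi(\sigma_\delta)$. So assume $1\le k_*\le\infty$. The algorithm cannot stop before $k_*$, because $B^*r^k=0$ implies $\|r^k\|\le\delta$.

*Decrease of the residual.* Put $\eta=(1-1/\tau)/2$. For $k<k_*$ define $z_k$ by $\Theta(1/z_k)=\eta\|r^k\|$. These numbers are nondecreasing. Inequality (21) at $\lambda=1$ gives $\Theta(1)\ge2\eta\|r^0\|$, and (20) gives $\Theta(\eta^2\sigma_\delta)\le\eta\delta$. Hence

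$$1\le z_k\le1/(\eta^2\sigma_\delta). \tag{22}$$

Let $\sigma=1/\max\{t_k,z_k\}$. By (8) and (21), $\|F_\sigma r^k\|\le(1-\eta)\|r^k\|$, so $\rho_k((\sigma,\infty))\ge\eta\|r^k\|^2$. With $c_0=(1-\gamma)\eta/2$, Lemma 2(d) and (b) give

$$\Delta_k\ge\frac\eta2\min\Big\{1,\frac{t_k}{z_k}\Big\}\|r^k\|^2,\qquad \|r^{k+1}\|^2\le\Big(1-c_0\min\Big\{1,\frac{t_k}{z_k}\Big\}\Big)\|r^k\|^2. \tag{23}$$

Together with (22) and $t_k\ge1$, this shows that $k_*$ is finite.

*Size of the weights.* Suppose the weight is raised at an iteration $k<k_*$. By (8), (21), Lemma 2(d) and Lemma 3(a),

$$\|r^k\|^2\le\|F_{1/t_k}r^0\|^2+2\Delta_k\le4\beta^2\big(\delta+\Theta(1/t_k)\big)^2 .$$

Call the raise *exceptional* if $t_k\ge16\beta^2z_k$. In that case (20) gives $\Theta(1/t_k)\le\|r^k\|/(4\beta)$, and so $\delta<\|r^k\|\le4\beta\delta$. By (23), that iteration multiplies $\|r^k\|^2$ by at most $1-c_0$. The number of exceptional raises is therefore bounded by some $n_0=n_0(\gamma,\tau)$.

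Any other raise gives $t_{k+1}\le64\beta^2z_k$. Since $z_k$ is nondecreasing and $z_0\ge1$,

$$t_k\le Qz_k\quad(k<k_*),\qquad Q=4^{n_0}\max\{t_0,64\beta^2\}. \tag{24}$$

For $k+1<k_*$, (20), (23) and (24) give

$$\Big(\frac{z_{k+1}}{z_k}\Big)^{2\nu+1}\ge\frac{\|r^k\|^2}{\|r^{k+1}\|^2}\ge\exp\Big(\frac{c_0t_k}{Qz_k}\Big).$$

Thus $z_{k+1}-z_k\ge c_0t_k/((2\nu+1)Q)$. Sum these inequalities, bound the last weight by (24), and use (22). This gives a constant $C_1\ge1$ such that $Z=C_1/\sigma_\delta$ satisfies

$$\sum_{k<k_*}t_k\le Z,\qquad z_{k_*-1}\le Z .$$

*The error.* On $[0,1/Z]$, Lemma 2(c) gives $0\le\Phi_{k_*}\le1$ and $1-\Phi_{k_*}\le2Z\lambda$. Hence $0\le\sqrt\lambda\,G_{k_*}\le2\sqrt Z$ there. Put $e=x^{k_*}-x^\dagger$. Then (9) and $\|Be\|\le(\tau+1)\delta$ give

$$\|E_{1/Z}e\|\le\psi(1/Z)+2\sqrt Z\,\delta,\qquad \|(I-E_{1/Z})e\|\le(\tau+1)\sqrt Z\,\delta .$$

Since $1/Z\le\sigma_\delta$ and $\sqrt Z\,\delta=\sqrt{C_1}\,\psi(\sigma_\delta)$, the error bound follows.

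*The cost.* Let the run be eager and averaged, and let $k<k_*$ be in stage $i$, with weight $t=4^it_0\le Z$. By (23), $\Delta_k\ge\eta t\delta^2/(2Z)$. By (20), $\Theta(\lambda_i)\le(4t_0Z/t)^{\nu+1/2}\delta$. Lemma 3(b), (c) and (21) then give

$$\Delta_k\le C\theta^{k-k_i}(Z/t)^{2\nu+1}\delta^2 .$$

So stage $i$ has at most $C(1+\ln(Z/t))$ iterations before $k_*$, each costing at most $C_\gamma\sqrt t$ steps. The sum over the weights $t=4^it_0\le Z$ is at most $C\sqrt Z$. ∎

## 5. Model problems

Table 1 evaluates (6) for three profiles, with $0<\varepsilon<R$. The first covers every matrix problem: take $R=\|x^0-x^*\|$ and $\kappa\ge2$ with $1/\kappa$ no larger than the least positive eigenvalue of $B^*B$. To apply Theorem 2 to the other two, replace $\psi(\lambda)$ by $\psi(\min\{\lambda,1/2\})$. This changes $\mathcal N_\psi(\varepsilon)$ by a bounded amount as $\varepsilon\to0$.

The last column concerns a fixed weight $t$, as in the original method. Take the scalar problem $B=\sqrt\lambda$ with $\lambda\le1$ and initial error $\psi(\lambda)$. ACCIM is exact after one step, and the error after $k$ iterations is $(1+t\lambda)^{-k}\psi(\lambda)$. Accuracy $\varepsilon$ thus needs at least $\ln(\psi(\lambda)/\varepsilon)/(t\lambda)$ steps. Maximizing over $\lambda$ gives the orders shown.

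**Table 1.** Worst-case number of inner steps as $\varepsilon\to0$

| Profile $\psi(\lambda)$ | $\mathcal N_\psi(\varepsilon)$ | Fixed weight: at least of order |
|---|---|---|
| $R$ for $\lambda\ge1/\kappa$, otherwise $0$ | $2\sqrt\kappa\,\ln(R/\varepsilon)$ | $t^{-1}\kappa\ln(R/\varepsilon)$ |
| $R\lambda^\nu$, $\nu>0$ | $4\nu(R/\varepsilon)^{1/(2\nu)}$ | $t^{-1}(R/\varepsilon)^{1/\nu}$ |
| $R\exp(-\lambda^{-p})$, $p>0$ | $\frac{4p}{2p+1}\ln^{1+1/(2p)}(R/\varepsilon)$ | $t^{-1}\ln^{1+1/p}(R/\varepsilon)$ |

In particular, Theorem 1(iii) fails for every fixed weight.

## 6. Conclusions

The convergence theorem for RIOP holds in Hilbert space for all $0<\gamma<1$, with the decreasing quantity reweighted when $\gamma>1/2$. Under source conditions of finite order, the unmodified method with the discrepancy principle is an order-optimal regularization method.

Raising the weight at each stall and averaging the inner iterates requires no additional operator products per step. With these two changes, the work needed for error $O(\varepsilon)$ is bounded by a constant times the integral (6). On the classes of Theorem 2, no deterministic method improves on this except by constant factors in work and accuracy.

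These are worst-case statements in exact arithmetic, and they do not compare running times on particular images. Whether the logarithmic factor for runs without averaging is necessary is not settled here.

## References

Correa, R., Lemaréchal, C., 1993. Convergence of some algorithms for convex minimization. *Mathematical Programming* 62, 261–275.

Engl, H.W., Hanke, M., Neubauer, A., 1996. *Regularization of Inverse Problems*. Kluwer, Dordrecht.

Grimm, V., 2019. A conjugate-gradient-type rational Krylov subspace method for ill-posed problems. arXiv:1908.03011.

Hanke, M., 1995. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow.

Hanke, M., Groetsch, C.W., 1998. Nonstationary iterated Tikhonov regularization. *Journal of Optimization Theory and Applications* 98, 37–53.

Hestenes, M.R., Stiefel, E., 1952. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards* 49, 409–436.

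Kindermann, S., 2026. Regularization of linear inverse problems by rational Krylov methods. arXiv:2601.10389.

Kiwiel, K.C., 1990. Proximity control in bundle methods for convex nondifferentiable minimization. *Mathematical Programming* 46, 105–122.

Mathé, P., Pereverzev, S.V., 2003. Geometry of linear ill-posed problems in variable Hilbert scales. *Inverse Problems* 19, 789–803.

Nemirovsky, A.S., 1992. Information-based complexity of linear operator equations. *Journal of Complexity* 8, 153–175.

Scolnik, H.D., Echebest, N., Guardarucci, M.T., Vacchino, M.C., 2008a. Incomplete oblique projections for solving large inconsistent linear systems. *Mathematical Programming* 111, 273–300.

Scolnik, H.D., Echebest, N.E., Guardarucci, M.T., 2008b. Incomplete oblique projections method for solving regularized least-squares problems in image reconstruction. *International Transactions in Operational Research* 15, 417–438.

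Scolnik, H.D., Echebest, N.E., Guardarucci, M.T., 2009. Extensions of incomplete oblique projections method for solving rank-deficient least-squares problems. *Journal of Industrial and Management Optimization* 5, 175–191.

Scolnik, H.D., Echebest, N., Guardarucci, M.T., 2014. On the incomplete oblique projections method for solving box constrained least squares problems. *Numerical Algorithms* 66, 17–32.

Thao, N.T., 2025. A residual-iteration framework for alternating projections between affine subspaces. arXiv:2505.03982.

Zhou, L., Walker, H.F., 1994. Residual smoothing techniques for iterative methods. *SIAM Journal on Scientific Computing* 15, 297–312.
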